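# A short proof of the oracle inequality in context tree estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the oracle inequality of Lerasle and Garivier for penalized maximum likelihood selection of a context tree under Kullback loss. The proof applies one elementary inequality to each transition of the common refinement of two trees. It needs no expansion of the Kullback divergence and no bound on the variance of a log-likelihood ratio. Under the conventions of the original proof, the leading constant of the penalty can be any number larger than 2.

We also treat two points that the original argument leaves out: boundary effects in the word counts, and transitions that are possible but never observed. The latter can make the loss infinite, and the statement has to exclude this event.

**Keywords and phrases:** Context trees, penalized maximum likelihood, oracle inequality, Kullback loss, Young's inequality.

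## 1. Introduction

Context trees go back to Rissanen's work on data compression [11]. They describe processes in which the number of past symbols needed to predict the next one depends on those symbols. Much of their statistical theory concerns recovery of the true tree, either asymptotically [4, 6] or with finite sample bounds [7].

When the true tree is large or infinite, it is more useful to ask for a tree that predicts almost as well as the best available one. The main result of Lerasle and Garivier [8, Theorem 6] provides such a tree. On an event where word frequencies concentrate, the Kullback loss of the penalized maximum likelihood estimator is at most a constant times the smallest sum of bias and penalty.

Their proof splits the criterion into a bias, two variance terms and a cross term. The variance terms are compared with chi-square statistics by Taylor expansion. The cross term is split again and bounded through the Cauchy–Schwarz inequality and a second moment bound of Barron–Sheu type [2]. This takes Proposition 5 and Lemmas 15–19, 23 and 24 of [8]. It also brings the inverse of the smallest transition probability into the penalty.

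We know of no other proof of this theorem. The closest results concern histograms for independent data, where Castellan [5] (see also [9, Chapter 7]) controls a chi-square statistic on the event that frequencies are relatively close to probabilities. Saumard and Navarro [12] obtain Kullback oracle inequalities in that setting by extending the Barron–Sheu bound under moment conditions. Also for independent data, Bhattacharyya et al. [3] compare empirical and true conditional mutual information up to constant factors. For dependent data, Aubert, Lehéricy and Reynaud-Bouret [1] treat a path-dependent Kullback loss under boundedness or tail assumptions on log-likelihood ratios, and Oliveira [10] proves an oracle inequality for a different estimator of the transition probabilities.

Our first aim is to replace the analysis of the variance and cross terms by the inequality

$$
|uz|\le u^2+(e^{-z}-1+z),\qquad |u|\le 1,\ z\in\mathbb R. \tag{1}
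$$

We take for $u$ a multiple of the relative error of a frequency and for $z$ a log-likelihood ratio. After averaging, the first term on the right is bounded by the penalty and the second by a Kullback divergence. No bound on $z$ is needed, so (1) applies directly to the estimator.

Inequality (1) is classical. It follows from Young's inequality for the conjugate functions that appear in Bennett's inequality. The use of typicality and of the common refinement of two trees is taken from [8]. Our contribution is to show that these ingredients suffice.

Our second aim is to account for two properties on which the proof in [8] relies. One is that empirical frequencies add up exactly when a context is split, which is true only up to a boundary term. The other is that every possible transition of an admissible tree is observed. This can fail, and the loss can then be infinite. With these two properties, our proof gives the full theorem with better constants. We weaken the second to finiteness of the loss, which is necessary, and we dispense with the first unless the penalty scale is of smaller order than $1/n$.

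Section 2 fixes the notation and Section 3 states the results. Section 4 specializes them to the mixing setting of [8] and gives an example with infinite loss. All proofs are in the appendices, and they use no result of [8].

## 2. Notation

Let $A$ be a finite alphabet with $|A|\ge2$. Let $(X_k)_{k\in\mathbb Z}$ be a stationary process on $A$, with law $\mu$ and transition kernel $P(a|z)=\mathbb P(X_0=a\mid X_{-\infty}^{-1}=z)$. A word $w$ has length $|w|$ and probability $\mu(w)$. We set $0\ln(1/0)=0$.

A (finite) *context tree* is a finite set $\tau$ of words such that every infinite past $z$ has exactly one suffix $z_\tau$ in $\tau$. We use the same notation for a finite word with a suffix in $\tau$. The cardinality of $\tau$ is $N(\tau)$, and the length of its longest word is $d(\tau)\le N(\tau)$. For $\omega\in\tau$, put $P_\tau(a|\omega)=\mu(\omega a)/\mu(\omega)$, and let $\overline P_\tau(a|z)=P_\tau(a|z_\tau)$. The Kullback loss of a kernel $Q$ is

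$$
K_\mu(P,Q)=\mathbb E\ln\frac{P(X_0|X_{-\infty}^{-1})}{Q(X_0|X_{-\infty}^{-1})}\in[0,\infty],
$$

where $Q$ is held fixed in the expectation.

We observe $X_1^n$. For $t\in\{n-1,n\}$, the empirical frequencies are

$$
\widehat\mu_t(w)=\frac1{t-|w|+1}\sum_{k=|w|}^t\mathbf 1\{X_{k-|w|+1}^k=w\}. \tag{2}
$$

They satisfy

$$
\sum_{a\in A}\widehat\mu_n(\omega a)=\widehat\mu_{n-1}(\omega). \tag{3}
$$

The denominator in (2) is printed as $n-|w|+1$ in [8]. We use the one required by (3), which is also stated there. Except when (2) is explicitly invoked, $\widehat\mu$ may be any nonnegative family satisfying (3).

A tree is *feasible* if $\widehat\mu_{n-1}(\omega)>0$ for all its words $\omega$. For such a tree, put

$$
\widehat P_\tau(a|\omega)=\frac{\widehat\mu_n(\omega a)}{\widehat\mu_{n-1}(\omega)},\qquad \widetilde P_\tau(a|z)=\widehat P_\tau(a|z_\tau).
$$

A transition $(\omega,a)\in\tau\times A$ is *seen* if $\widehat\mu_n(\omega a)>0$, and *missed* if $\widehat\mu_n(\omega a)=0<\mu(\omega a)$. The loss $K_\mu(P,\widetilde P_\tau)$ is finite exactly when $\tau$ has no missed transition.

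## 3. General approach

### 3.1. Assumptions

The parameters are those of [8]: a level $\delta\in(0,1)$, depths $d_n\le n-1$, nonnegative sequences $\rho_n,\varrho_n$, and sequences $\Lambda_n^{(1)},\Lambda_n^{(2)}\to\infty$. A probability measure $\pi$ on $A^{d_n+1}$ is extended to shorter words by $\pi(w)=\sum_a\pi(wa)$. Write

$$
x(w)=\ln\frac1{\pi(w)\delta},\qquad r(w)=x(w)\big(\Lambda_n^{(1)}\rho_n\vee\Lambda_n^{(2)}\varrho_n\big),
$$

$$
\kappa_n=\Big(\sqrt{\rho_n}+\sqrt{\varrho_n/\Lambda_n^{(2)}}\Big)^2,\qquad \eta_n=\frac1{\sqrt{\Lambda_n^{(1)}}}+\frac1{\Lambda_n^{(2)}}.
$$

Then $0<x(w)\le x(wa)$ and $\eta_n\to0$.

Let $\Omega_{good}$ be the event on which

$$
|\widehat\mu_t(w)-\mu(w)|\le\sqrt{\rho_n\mu(w)x(w)}+\varrho_nx(w) \tag{4}
$$

holds for $(t,w)=(n-1,\omega)$ and $(t,w)=(n,\omega a)$, whenever $(\omega,a)$ is a transition of a feasible tree of depth at most $d_n$. The concentration condition (CC) of [8] serves only to bound $\mathbb P(\Omega_{good})$. Our statements concern each sample in this event, so we do not assume (CC).

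The collection $\mathcal F_\star^{(n)}$ of admissible trees consists of the feasible trees of depth at most $d_n$ whose seen transitions all satisfy $\widehat\mu_n(\omega a)\ge2r(\omega a)$.

We allow either of the following two settings.

**(A)** The frequencies are additive: $\widehat\mu_n(w)=\sum_{b\in A}\widehat\mu_n(bw)$ for $1\le|w|\le d_n$.

**(R)** The frequencies are given by (2), and $n\kappa_n\ge c$ for some $c>0$ and all large $n$.

Setting (A) is that of the proof in [8], whose Lemma 16 treats $\widehat\mu$ as a probability measure. It is exact if all transitions are counted at the same times $d_n+1,\dots,n$, or if the sample is read cyclically. Setting (R) keeps the boundary effects of (2).

### 3.2. A typicality result

For a word $\omega$, let $U(\omega)$ be the sum of $\mu(\omega a)$ over the missed transitions $(\omega,a)$. The first part of the next statement corresponds to [8, Proposition 5].

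**Proposition 1.** *Suppose that $\eta_n<1$ and that $\Omega_{good}$ holds. Let $\omega$ belong to an admissible tree. For $(t,w)=(n-1,\omega)$, and for $(t,w)=(n,\omega a)$ with $(\omega,a)$ seen, we have $\mu(w)>0$ and*

$$
|\widehat\mu_t(w)-\mu(w)|\le\sqrt{\kappa_nx(w)\mu(w)}\le\eta_n\mu(w). \tag{5}
$$

*Moreover,*

$$
U(\omega)\le2\eta_n\mu(\omega),\qquad U(\omega)^2\le2\kappa_n\mu(\omega)\sum_{a\in A}x(\omega a). \tag{6}
$$

### 3.3. Model selection

Given a real-valued penalty, the selected tree is

$$
\widehat\tau\in\operatorname*{arg\,min}_{\tau\in\mathcal F_\star^{(n)}}\Big\{\sum_{(\omega,a)\in\tau\times A}\widehat\mu_n(\omega a)\ln\frac1{\widehat P_\tau(a|\omega)}+\mathrm{pen}(\tau)\Big\}. \tag{7}
$$

Let $\widehat p_{\min}$ be the smallest nonzero value of $\widehat P_\tau(a|\omega)$ over all admissible trees, and set

$$
V(\tau)=\kappa_n\sum_{(\omega,a)\in\tau\times A}x(\omega a).
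$$

**Theorem 2.** *Assume (A) or (R). Let $L>6+18/\widehat p_{\min}$ and suppose that*

$$
\mathrm{pen}(\tau)\ge L\,V(\tau)\qquad\text{for all }\tau\in\mathcal F_\star^{(n)}. \tag{8}
$$

*There are deterministic constants $n_o$ and $C\ge3$ such that, for $n\ge n_o$, on $\Omega_{good}$, if $K_\mu(P,\widetilde P_{\widehat\tau})$ is finite, then*

$$
K_\mu(P,\widetilde P_{\widehat\tau})\le2K_\mu(P,\overline P_\tau)+C\,\mathrm{pen}(\tau)\qquad\text{for all }\tau\in\mathcal F_\star^{(n)}. \tag{9}
$$

*Under (A) one can take $C=3$. Under (R), $C$ depends only on $c$.*

*Remark 1.* Inequality (9) gives the conclusion of [8, Theorem 6], with $C_\star=1/C$, for the same event, trees and penalties. Since (9) implies that the loss is finite, the finiteness proviso cannot be weakened. In [8], finiteness comes from the assertion in Proposition 5 that all transitions of admissible trees are typical, but the proof of that assertion considers only seen transitions. Proposition 4 below shows that the proviso cannot be omitted.

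*Remark 2.* Suppose, as in the proof in [8], that (A) holds and that admissible trees have no missed transition. Then $\widehat p_{\min}$ plays no role. If (8) holds with any $L>2$, and $\eta_n\le2/L$, the same proof gives

$$
K_\mu(P,\widetilde P_{\widehat\tau})\le\frac{L+2}{L-2}\,K_\mu(P,\overline P_\tau)+\frac{2L}{L-2}\,\mathrm{pen}(\tau).
$$

*Remark 3.* For the frequencies (2) with $\liminf n\kappa_n=0$, we obtain (9) only with an additional term $6d_n/((n-d_n)\widehat p_{\min})$, and with $C=3$. The argument of [8] uses (A) and does not cover this case either.

Nor does this case contain a nontrivial instance of their theorem read to the letter. Indeed, (CC) is printed for every level $\delta\in(0,1)$. Letting $\delta\to1$ there forces $n\mu(a)\in\mathbb Z$ for every letter $a$ and all large $n$, so the process is constant. We understand (CC) in the weaker form supplied by [8, Theorem 10] for mixing processes, to which we now turn.

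## 4. Application in the mixing case

For geometrically mixing processes, Lerasle and Garivier take $\rho_n$ of order $1/n$ [8, Section 4]. Since $\kappa_n\ge\rho_n$, setting (R) applies. For many sources, finiteness of the loss is then automatic.

**Corollary 3.** *Use the frequencies (2). Suppose that $\liminf n\rho_n>0$ and that the nonzero ratios $\mu(\omega a)/\mu(\omega)$ are bounded away from zero. For $L$ and $\mathrm{pen}$ as in Theorem 2, inequality (9) holds on all of $\Omega_{good}$ for large $n$.*

Indeed, the first bound in (6) forces $U(\omega)=0$ once $\eta_n$ is small. The condition on the source holds for every Markov chain of finite order and for every kernel bounded away from zero. Mixing alone is not enough.

**Proposition 4.** *There are a geometrically $\phi$-mixing process on three letters with $P\le1/2$, parameters satisfying (R), and penalties as in Theorem 2, such that*

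$$
\limsup_{n\to\infty}\ \mathbb P\big(\Omega_{good}\cap\{K_\mu(P,\widetilde P_{\widehat\tau})=\infty\}\big)=1.
$$

## 5. Conclusion

The oracle inequality follows from typicality, the definition of the estimator and inequality (1). The smallest transition probability enters only through missed transitions and boundary effects. We have not addressed the slope heuristic, the other subject of [8], which requires sharper constants than those of Remark 2.

## Appendix A. Proofs in the general case

### A.1. Proof of Proposition 1

In both cases $\widehat\mu_t(w)\ge2r(w)$. For a seen transition this is admissibility. For $w=\omega$, some $(\omega,b)$ is seen, and $\widehat\mu_{n-1}(\omega)\ge\widehat\mu_n(\omega b)\ge2r(\omega b)\ge2r(\omega)$.

If $\mu(w)<r(w)$, then (4) would give $\widehat\mu_t(w)<(1+\eta_n)r(w)\le2r(w)$. Hence $\mu(w)\ge r(w)$, that is,

$$
\rho_nx(w)\le\mu(w)/\Lambda_n^{(1)},\qquad\varrho_nx(w)\le\mu(w)/\Lambda_n^{(2)}.
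$$

The second bound gives $\varrho_nx(w)\le(\varrho_nx(w)\mu(w)/\Lambda_n^{(2)})^{1/2}$, which turns (4) into the first inequality of (5). The two bounds together give the second inequality. As $\widehat\mu_t(w)>0$, (5) implies $\mu(w)>0$.

For (6), assume that some $(\omega,b)$ is missed, since otherwise $U(\omega)=0$. By (3),

$$
U(\omega)=\mu(\omega)-\widehat\mu_{n-1}(\omega)+\sum_{a:\,(\omega,a)\text{ seen}}\big(\widehat\mu_n(\omega a)-\mu(\omega a)\big).
$$

The words on the right satisfy (5), and their probabilities sum to at most $2\mu(\omega)$. This gives the first bound. Since $x(\omega)\le x(\omega b)$, their weights $x(\cdot)$ sum to at most $\sum_{a\in A}x(\omega a)$. The Cauchy–Schwarz inequality then gives the second. ∎

### A.2. Proof of Theorem 2

Fix an admissible tree $\tau$ and a number $\varepsilon$ with $\eta_n\le\varepsilon<1$. Let $T$ be the context tree that assigns to each past the longer of its contexts in $\tau$ and $\widehat\tau$. Since $T\subset\tau\cup\widehat\tau$, Proposition 1 applies to its words, and $V(T)\le V(\tau)+V(\widehat\tau)$.

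Let $S=\{(\omega,a)\in T\times A:\mu(\omega a)>0\}$. This set contains all seen transitions of $T$. For a function $h$ on $S$, write $\mu[h]=\sum_S\mu(\omega a)h(\omega,a)$, and define $\widehat\mu_n[h]$ in the same way. Put

$$
f(\omega,a)=\ln\frac{P_T(a|\omega)}{\widehat P_{\widehat\tau}(a|\omega_{\widehat\tau})},\qquad g(\omega,a)=\ln\frac{P_T(a|\omega)}{P_\tau(a|\omega_\tau)}.
$$

Both are finite on $S$, the first because $\widehat\tau$ has no missed transition. With $B=K_\mu(P,\overline P_T)\ge0$, inserting $\overline P_T$ in the logarithm that defines the loss gives

$$
K_\mu(P,\widetilde P_{\widehat\tau})=B+\mu[f],\qquad K_\mu(P,\overline P_\tau)=B+\mu[g]. \tag{10}
$$

**Step 1: the criterion.** By (7), and because $\widehat P_\tau$ maximizes the likelihood on $\tau$,

$$
\Delta:=\sum_{\widehat\tau\times A}\widehat\mu_n(\omega a)\ln\frac1{\widehat P_{\widehat\tau}(a|\omega)}-\sum_{\tau\times A}\widehat\mu_n(\omega a)\ln\frac1{P_\tau(a|\omega)}\le\mathrm{pen}(\tau)-\mathrm{pen}(\widehat\tau).
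$$

Define the boundary term $E=\widehat\mu_n[f-g]-\Delta$, so that

$$
\widehat\mu_n[f-g]\le\mathrm{pen}(\tau)-\mathrm{pen}(\widehat\tau)+E. \tag{11}
$$

Under (A), both sums in $\Delta$ can be computed on $T\times A$, and $E=0$.

**Step 2: the deviation.** Let $\psi(z)=e^{-z}-1+z\ge0$ and $h\in\{f,g\}$. The denominators in $f$ and $g$ are probability distributions in $a$. Therefore $\mu[e^{-h}]\le\sum_{\omega\in T}\mu(\omega)=1$, and so $\mu[\psi(h)]\le\mu[h]$.

At a seen transition, apply (1), proved in Lemma 5, with

$$
z=h(\omega,a),\qquad u=\frac{\mu(\omega a)-\widehat\mu_n(\omega a)}{\varepsilon\mu(\omega a)}.
$$

Here $|u|\le1$ by (5). Multiplying by $\varepsilon\mu(\omega a)$ and using (5) again, we get

$$
\big|(\mu(\omega a)-\widehat\mu_n(\omega a))\,h(\omega,a)\big|\le\frac{\kappa_nx(\omega a)}\varepsilon+\varepsilon\mu(\omega a)\,\psi(h(\omega,a)).
$$

Summing over the seen transitions and over $h\in\{f,g\}$ yields

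$$
\mu[f-g]-\widehat\mu_n[f-g]\le\frac2\varepsilon V(T)+\varepsilon\mu[f]+\varepsilon\mu[g]+M, \tag{12}
$$

where $M$ is the sum of $\mu(\omega a)(f-g)(\omega,a)$ over the missed transitions of $T$.

At a missed transition $\omega\notin\widehat\tau$, so $\omega\in\tau$ and $g=0$. Also $f\le e^f/2\le\mu(\omega a)/(2\mu(\omega)\widehat p_{\min})$. Hence, by (6),

$$
M\le\sum_{\omega\in\tau}\frac{U(\omega)^2}{2\mu(\omega)\widehat p_{\min}}\le\frac{V(\tau)}{\widehat p_{\min}}.
$$

**Step 3: conclusion.** Add (11), (12) and the inequality $(1-\varepsilon)B\le(1+\varepsilon)B$. By (10),

$$
\begin{aligned}
(1-\varepsilon)K_\mu(P,\widetilde P_{\widehat\tau})\le{}&(1+\varepsilon)K_\mu(P,\overline P_\tau)+\mathrm{pen}(\tau)-\mathrm{pen}(\widehat\tau)\\
&+\frac2\varepsilon V(T)+M+E.
\end{aligned} \tag{13}
$$

Take $\varepsilon=1/3$ and $n$ large. We have $E\le8V(T)/\widehat p_{\min}+C'\mathrm{pen}(\tau)$, with $C'=0$ under (A), and with $C'=e^{1/c}/c$ under (R) by Lemma 6. By (8), the second line of (13) is thus at most

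$$
\Big(6+\frac9{\widehat p_{\min}}\Big)\big(V(\tau)+V(\widehat\tau)\big)+C'\mathrm{pen}(\tau)\le(1+C')\,\mathrm{pen}(\tau)+\mathrm{pen}(\widehat\tau).
$$

This proves (9) with $C=3+3C'/2$. ∎

Remark 2 is (13) with $M=E=0$ and $\varepsilon=2/L$. The bound in Remark 3 is (13) with $\varepsilon=1/3$ and the first bound of Lemma 6.

## Appendix B. Proofs in the mixing case

### B.1. Proof of Proposition 4

Let $A=\{0,1,2\}$ and let $\theta_k\in(0,1/4]$ for $k\ge0$. Set $P(2|z)=1/2$. Set $P(1|z)=\theta_k$ if $z$ ends with $20^k$, and $P(1|z)=1/4$ for all other pasts. Then $1/4\le P(0|z)\le1/2$.

Generate the process from independent uniform variables, writing $2$ whenever the current variable is at most $1/2$. Each $2$ erases the dependence on earlier symbols. The process is therefore stationary and ergodic, with mixing coefficients $\phi_j\le2^{-j}$ for every choice of $(\theta_k)$.

Take $\pi$ uniform, $\delta=1/e$, $d_n=\lfloor\frac14\log_3n\rfloor$, $\rho_n=\varrho_n=n^{-1/4}$ and $\Lambda_n^{(1)}=\Lambda_n^{(2)}=\ln n$. Then (R) holds and $\max_wr(w)\to0$. Let $\Omega'\subset\Omega_{good}$ be the event that $|\widehat\mu_t(w)-\mu(w)|\le n^{-1/4}$ for both values of $t$ and all $|w|\le d_n+1$. There are $O(n^{1/4})$ such words, and each frequency has variance $O(n^{-1}\ln n)$. Chebyshev's inequality gives $\mathbb P(\Omega')\to1$.

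For $k\ge1$, consider the tree

$$
\sigma_k=\{10^j,\,20^j:0\le j\le k\}\cup\{0^{k+1}\}.
$$

Apart from $20^k1$, each word $\omega a$ with $\omega\in\sigma_k$ has probability at least some $c_k>0$ that depends only on $\theta_0,\dots,\theta_{k-1}$. To see this, prefix the word by $2$ if it starts with $1$, or by $21$ if it starts with $0$, and multiply the transition probabilities.

Start with $\theta_0=1/4$ and $n_0=2$. Choose $n=n_k>n_{k-1}$ so large that $d_n>k$ and $c_k-n^{-1/4}\ge2\max_wr(w)$. Then set $\theta_k=n_k^{-2}$. With probability at least $1-1/n_k$, the word $20^k1$ does not occur in $X_1^{n_k}$. If $\Omega'$ also holds, $\sigma_k$ is admissible and has a missed transition. Since (8) is only a lower bound, we may raise the penalty of every other tree until $\sigma_k$ is selected. Its loss is infinite. ∎

## Appendix C. Technical tools

### C.1. An elementary inequality

**Lemma 5.** *Inequality (1) holds.*

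*Proof.* For $s>0$, two applications of $\ln y\le y-1$ give

$$
-sz=s\ln s+s\ln(e^{-z}/s)\le s(s-1)+e^{-z}-s=(s-1)^2+e^{-z}-1.
$$

The resulting inequality also holds at $s=0$. Take $s=1\pm u$ and add $z$ to both sides. ∎

### C.2. Control of the boundary term

The next lemma is not needed under (A).

**Lemma 6.** *In the setting of Section A.2, use the frequencies (2), suppose $\eta_n\le1/3$, and let $d=d(T)$. Then*

$$
E\le\frac{4d}{(n-d)\,\widehat p_{\min}}.
$$

*Under (R), for large $n$, it follows that $E\le8V(T)/\widehat p_{\min}+c^{-1}e^{1/c}\,\mathrm{pen}(\tau)$.*

*Proof.* A sum against $\widehat\mu_n$ over the transitions of a tree $\sigma$ is a sum over the times $k=1,\dots,n$. Time $k$ has weight $v_\sigma(k)=\mathbf 1\{k>\ell\}/(n-\ell)$, where $\ell$ is the length of the context of $X_{-\infty}^{k-1}$ in $\sigma$. For $\sigma\in\{\tau,\widehat\tau\}$, both $v_\sigma(k)$ and $v_T(k)$ lie between $\mathbf 1\{k>d\}/n$ and $1/(n-d)$. Thus

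$$
\sum_{k=1}^n|v_\sigma(k)-v_T(k)|\le\frac n{n-d}-\frac{n-d}n\le\frac{2d}{n-d}.
$$

If $v_\sigma(k)=0$, then $v_T(k)=0$ too. At every other time the transition of $\sigma$ is seen, so $\widehat P_\sigma\ge\widehat p_{\min}$ there, and $P_\sigma\ge\widehat P_\sigma/2$ by (5). The logarithms in $\Delta$ then lie between $0$ and $\ln(2/\widehat p_{\min})\le1/\widehat p_{\min}$. Since $E$ is the change in $\Delta$ when $v_\tau$ and $v_{\widehat\tau}$ are replaced by $v_T$, the first bound follows.

Now assume (R) and put $N=N(T)\ge d$. By (5), $\kappa_nx(\omega)\le\eta_n^2\mu(\omega)$ on $T$. Summing gives $N\kappa_n\ln(1/\delta)\le\eta_n^2$, so $N\le n/2$ for large $n$. Consequently

$$
\widehat p_{\min}E\le8N/n\le8\kappa_nN/c.
$$

Let $m=e^{1/c}$. The words with $\pi(w)\ge1/m$ form a tree for the prefix order. It has at most $m$ leaves, hence fewer than $m$ branching nodes. So all but at most $m$ words $\omega\in T$ have a letter $a$ with $x(\omega a)\ge1/c$, which gives

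$$
\kappa_nN/c\le V(T)+\kappa_nm/c.
$$

Finally, $\pi(\omega a)\pi(\omega b)\le1/4$ for $a\ne b$, so $V(\tau)\ge\kappa_n$. Hence $8\kappa_n/\widehat p_{\min}\le\mathrm{pen}(\tau)$ by (8), and the second bound follows. ∎
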